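\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\eoe}{\hspace*{\fill}$\diamondsuit$}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mo}{\mathcal{M}^{\circ}}
\newcommand{\Do}{\Delta^{\circ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}

\title{\bf Admissibility of Maximum Likelihood in Arbitrary Categorical Models, with or without Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation, under quadratic loss, of the chances of a categorical variable that are known to lie in a given model. Maximum likelihood has been proved admissible in some models and inadmissible in others. We give a necessary and sufficient condition that applies to every model, with no assumption of smoothness, convexity or parametric form. If each estimated chance is a constant times a product of integer powers of the counts of the events containing that outcome, with one exponent per event, then a maximum likelihood estimator is admissible for every sample size. In all other cases it is inadmissible for every sufficiently large sample size, however it is corrected on sparse data. The proof develops the observation that a positive likelihood cannot move an almost deterministic prior. Two consequences concern latent variables. Maximum likelihood is eventually inadmissible in every unsaturated latent class model with at least two classes. For a latent variable observed through a known emission matrix, it stays admissible exactly when the observations are nested coarsenings at random and every category can be observed exactly.
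\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Admissibility; Maximum likelihood; Restricted parameter spaces; Latent variables; Horn parametrization.
\end{quote}

\section{Introduction}

A model for categorical data is a set of candidate vectors of chances, and the usual way to select one of them is maximum likelihood. A minimal requirement on such a procedure is \emph{admissibility}: no competitor should have an expected error that is never larger and sometimes smaller. For which models does the maximum likelihood estimator (MLE) meet this requirement under quadratic loss?

The question has been studied, one family of models at a time, for more than fifty years. The answer is positive when the chances are unrestricted \cite{Johnson,Alam,OlkinSobel}. The stepwise Bayes technique \cite{Hsuan,Brown} extended it to the Kaplan--Meier estimator and related estimators for censored data \cite{MGSV}, to certain models built from several multinomial parameters \cite{Funo}, and to decomposable log-linear models \cite{MGLF}. In each case one starts from an explicit expression of the MLE and finds priors that reproduce it.

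The negative results come from a different mechanism, namely estimates that fall on the boundary of the parameter space. Sackrowitz and Strawderman \cite{SS} treat ordered binomial parameters, and Charras and van Eeden \cite{CvE} treat truncated parameter spaces; see \cite{vE} for a survey. Ferrie and Blume-Kohout \cite{FBK} treat quantum state estimation, and inadmissibility results for empirical Bayes rules based on maximum likelihood appear in \cite{CTHP,IK}. These arguments provide sufficient conditions. The complete class theorem of Brown \cite{Brown} describes all admissible estimators through sequences of priors, but does not tell for which models the MLE is among them. As far as we know, no characterization valid for general models has been available.

This paper gives one. We show that there are only two kinds of model. In the first, the MLE is given by what we call a \emph{product formula}, and a version of it is admissible for all sample sizes. In the second, every version is inadmissible from some sample size on. The model may be the closure of any set of positive vectors of chances. This generality is needed for latent variables, which produce models with boundaries, singular points and several maxima of the likelihood.

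Our starting point is a result of Piatti, Zaffalon, Trojani and Hutter \cite{PZTH} on a different subject, learning with sets of priors. They show that if a sequence of priors concentrates where a function is extremal, and the likelihood is continuous and positive there, then the posteriors concentrate in the same way. We use this idea to compare \emph{two datasets of the same size}. An admissible estimator is a posterior mean, under a single prior, on all datasets without small counts. The posteriors given two such datasets differ by a positive factor, so whatever degeneracy is present in one of them must be present in the other. At the scale of the model, this forces the maximum of the likelihood to be unique. At the scale $1/\sqrt n$, it rules out boundaries and changes of dimension. What remains is a linear differential equation for the maximized log-likelihood, which can be solved.

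Sections~\ref{sec:models} and~\ref{sec:product} introduce the setting and the product formulas. Section~\ref{sec:results} states the results, and Section~\ref{sec:remedies} examines some possible remedies for inadmissibility. All the proofs are in the appendix.

\section{Categorical Models}\label{sec:models}

Consider a variable with outcomes $1,\ldots,k$, where $k\ge2$. Let $\Delta$ be the simplex of its vectors of chances, and put $\Omega:=(0,\infty)^k$ and $\Do:=\Delta\cap\Omega$. A \emph{model} $\M$ is the closure of an arbitrary non-empty subset of $\Do$, and $\Mo:=\M\cap\Do$. For a vector $u$ and an event $A\subseteq\{1,\ldots,k\}$ we write
\[
u(A):=\sum_{i\in A}u_i,\qquad u_+:=\sum_{i=1}^k u_i,\qquad p^u:=\prod_{i=1}^k p_i^{u_i}\quad(0^0:=1).
\]

A dataset of $n$ independent observations is summarized by its vector of counts $u$. We denote by $U_n$ the set of these vectors and by $\binom nu$ the multinomial coefficient. An \emph{estimator} is a map $\delta:U_n\to\R^k$. It is an \emph{MLE} if $\delta(u)$ maximizes $p^u$ over $\M$ for each $u$. Its \emph{risk} at $p\in\M$ is
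\[
\sum_{u\in U_n}\binom nu p^u\,\|\delta(u)-p\|^2,
\]
where $\|\cdot\|$ is the norm of any fixed inner product $\langle\cdot,\cdot\rangle$ on $\R^k$. The estimator is \emph{admissible} if no other estimator has a risk that is at most as large on all of $\M$ and smaller somewhere.

The model often arises from a \emph{latent} variable with categories $1,\ldots,m$, whose chances $\vartheta$ range over the whole simplex $\Theta$. If $\lambda_{hj}$ is the probability of observing $h$ when the latent category is $j$, then $\M=\Lambda\Theta$, where $\Lambda=(\lambda_{hj})$ is the $k\times m$ \emph{emission matrix}.

\begin{exmp}\label{ex:cens}\rm
A lifetime takes the values $1,2,3$. Independently of it, one of three equally likely inspection schemes is used. The first reveals the lifetime, the second cannot separate $1$ from $2$, and the third cannot separate $2$ from $3$. The possible observations are $\{1\},\{2\},\{3\},\{1,2\},\{2,3\}$, and
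\[
\Lambda=\frac13\begin{pmatrix}2&0&0\\0&1&0\\0&0&2\\1&1&0\\0&1&1\end{pmatrix}.
\]
The MLE of $\vartheta$ is Turnbull's estimator for doubly censored data \cite{Turnbull}. We return to it in Example~\ref{ex:cens2}.\eoe
\end{exmp}

\section{Product Formulas}\label{sec:product}

We say that $\M$ \emph{has a product formula} if, for every $u\in\Omega$, the function $p\mapsto p^u$ has a unique maximizer $\Phi(u)$ on $\M$, and
\begin{equation}\label{eq:product}
\Phi_i(u)=\kappa_i\prod_{A\ni i}u(A)^{c_A},\qquad i=1,\ldots,k.
\end{equation}
Here the $\kappa_i$ are positive constants, and the $c_A$ are integers, one for each non-empty event, with $\sum_{A\ni i}c_A=0$ for every $i$.

Huh \cite{Huh}, and Duarte, Marigliano and Sturmfels \cite{DMS}, have shown that a rational MLE is always a product of powers of linear forms in the counts, called a Horn parametrization. Formula (\ref{eq:product}) is the special case in which every linear form is the count of an event. We shall not need their theorems.

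\begin{exmp}\label{ex:formulas}\rm
The \emph{saturated} model $\M=\Delta$ has the product formula $\Phi_i(u)=u_i/u_+$. A fully observed Bayesian network has one too. Its MLE multiplies, over the nodes, the count of a configuration of a node and its parents divided by the count of the configuration of the parents.

The Hardy--Weinberg model, made of the vectors $(t^2,2t(1-t),(1-t)^2)$, has $\Phi_1(u)=(2u_1+u_2)^2/(2u_+)^2$. This MLE is rational, but it is not of the form (\ref{eq:product}), because of the factor $2u_1+u_2$.\eoe
\end{exmp}

\section{Limits of Admissibility of Maximum Likelihood}\label{sec:results}

We first state the characterization for general models. We then apply it to latent variables, with unknown emission probabilities in Section~\ref{sec:lc} and with known ones in Section~\ref{sec:known}.

\subsection{General models}

\begin{thm}\label{thm:main}
For every model $\M$, the following statements are equivalent.
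\begin{enumerate}
\item $\M$ has a product formula.
\item For every $n$, some MLE is admissible.
\item There are integers $a_n\ge1$ with $a_n/n\to0$ such that, for infinitely many $n$, some admissible estimator maximizes the likelihood at every dataset whose counts are all at least $a_n$.
\end{enumerate}
When they hold, for each $t\in\Do$ and each $n$ an admissible MLE is given by
\begin{equation}\label{eq:limit}
\delta(u)=\lim_{s\downarrow0}\Phi(u+st).
\end{equation}
\end{thm}

In particular, if $\M$ has no product formula, then there is $n_0$ such that every MLE is inadmissible for every $n\ge n_0$. This is the case as soon as the likelihood has two maximizers for one positive vector $u$, or the maximizer is not a rational function of $u$. By Example~\ref{ex:formulas}, even a rational MLE may fail.

That statement 1 implies statement 2 is proved by an urn construction, in the spirit of \cite{Funo,MGLF,MGSV}. The main contribution is that statement 3 implies statement 1. The next corollary gives two criteria that can be checked without computing the MLE.

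\begin{cor}\label{cor:geom}
Suppose that the statements of Theorem~\ref{thm:main} hold.
\begin{enumerate}
\item If $\Mo$ contains a non-degenerate segment of a line, then it contains the whole intersection of that line with $\Do$.
\item If $\Mo$ contains $k-1$ segments with a common endpoint and linearly independent directions, then $\M=\Delta$.
\end{enumerate}
\end{cor}

\begin{rem}\rm
When $\M$ has a product formula, the proof constructs, for $s>0$ and $t\in\Do$, a prior on $\M$ with posterior mean $\Phi(u+st)$. Fix $s$ and let $t$ vary. The prior means then fill $\Mo$, while the posterior means converge to $\Phi(x)$, uniformly in $t$, as $u/n\to x\in\Do$. This set of priors is thus near-ignorant about the next outcome and still able to learn. For $\M=\Delta$ it is the imprecise Dirichlet model of Walley \cite{Walley}.
\end{rem}

\subsection{An important special case: latent classes}\label{sec:lc}

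In a \emph{latent class model}, several observed categorical variables are independent given a latent variable with $m$ classes. The chances of the classes and the conditional distributions are unknown and unrestricted. The outcomes $1,\ldots,k$ are the cells of the observed table, and $\M$ consists of the mixtures of $m$ product distributions.

\begin{cor}\label{cor:lc}
In a latent class model with $m\ge2$ and $\M\neq\Delta$, every MLE of the cell probabilities is inadmissible for all sufficiently large $n$.
\end{cor}

The two excluded cases, independence and the saturated model, have product formulas. As classes are added, admissibility is therefore lost with the second class and is recovered only when the model no longer restricts the chances.

\subsection{Latent variables with a known emission matrix}\label{sec:known}

Let $\Lambda$ be known, without zero rows, and of rank $m$, so that $\vartheta$ is identifiable. Let $B_h:=\{j:\lambda_{hj}>0\}$ be the set of latent categories compatible with the observation $h$.

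\begin{thm}\label{thm:emission}
Consider the estimation of $\vartheta\in\Theta$ under squared error loss, and the following conditions.
\begin{enumerate}
\item For every category $j$, there is an observation $h$ with $B_h=\{j\}$.
\item In each row of $\Lambda$, the positive entries are equal.
\item Any two of the sets $B_h$ are nested or disjoint.
\end{enumerate}
If all three hold, then some MLE is admissible for every $n$. Otherwise, for all sufficiently large $n$, every estimator that maximizes the likelihood at the datasets without zero counts is inadmissible.
\end{thm}

Condition 1 also appears in \cite[Theorem~7]{PZTH}, where an observation with $B_h=\{j\}$ is what allows the lower probability of category $j$ to become positive. Condition 2 is coarsening at random \cite{HR}. Condition 3 covers right censoring, for which the positive result is due to Meeden et al.\ \cite{MGSV}.

\begin{exmp}\label{ex:cens2}\rm
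Example~\ref{ex:cens} satisfies conditions 1 and 2, but the sets $\{1,2\}$ and $\{2,3\}$ violate condition 3. Turnbull's estimator is thus inadmissible for large $n$. If the second inspection scheme is dropped, all three conditions hold and the MLE becomes the Kaplan--Meier estimator.

Similarly, consider a two-way table with values missing completely at random, at known rates and with a positive probability of complete records. Maximum likelihood is admissible if only one of the two variables can be missing. It is eventually inadmissible if each can be missing while the other is recorded.\eoe
\end{exmp}

\section{On Possible Remedies}\label{sec:remedies}

We discuss three ways in which one might hope to escape the negative part of Theorem~\ref{thm:main}.

The first is to correct the MLE on sparse data, for instance by adding pseudo-counts when some cell is nearly empty. Statement 3 shows that this does not help, even if all datasets having a count below $a_n=o(n)$ are treated in an arbitrary way. In Example~\ref{ex:cens}, the MLE is in the interior of $\Theta$ on all the remaining datasets. The defect is therefore not caused only by estimates on the boundary.

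The second is to reweight the loss or to constrain the competitors. The theorem holds for every inner product, so the weights are irrelevant. Projecting a dominating estimator on the convex hull of $\M$ does not increase its loss, so competitors may be confined to that hull. In Theorem~\ref{thm:emission} they may thus be taken with values in $\Theta$. Confining them to a non-convex $\M$ defines a different problem, which we do not treat.

The third is to rely on small samples. This can work, and it shows that $n_0$ must depend on the model.

\begin{exmp}\rm
A diagnostic test has no false positives and has sensitivity $\sigma\in(0,1)$. A negative result is compatible with both health states, so condition 1 of Theorem~\ref{thm:emission} fails. For $n\le1/\sigma$, the MLE of the prevalence is $0$ if all tests are negative and $1$ otherwise. An estimator that does as well at prevalence $0$ must agree with it in the first case. If it also does as well at prevalence $1$, it must agree in the second. The MLE is hence admissible up to $n=1/\sigma$.\eoe
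\end{exmp}

\section{Conclusions}

We have determined the categorical models in which maximum likelihood remains admissible, under quadratic loss, as the sample grows. They are exactly those with a product formula, and in them admissibility holds at every sample size. A decision-theoretic requirement on an arbitrary set of distributions thus forces the MLE to be unique, rational and of a very particular shape. Latent classes, misclassification and overlapping censoring typically destroy this shape.

Two questions remain. Our proof is by compactness, so it gives no bound on $n_0$ and no practical dominating estimator. Nor does it measure how much the risk can be reduced, and the reduction may well be small.

\appendix

\section{Technical Preliminaries}

We denote by $e_1,\ldots,e_k$ the coordinate vectors, by $\one$ their sum, and by $|\cdot|$ the Euclidean norm. Logarithms of vectors are taken coordinatewise. The letter $C$ denotes constants that do not depend on $n$.

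The first lemma is the form in which we use the idea of \cite[Theorems~2 and~12]{PZTH}. Here the limit may be any measure and the likelihood may vary with $n$.

\begin{lem}\label{lem:inertia}
Let probability measures $P_n,P_n'$ on $\R^k$ converge weakly to probability measures $P,P'$. Suppose that $dP_n'=\alpha_nL_n\,dP_n$, where the $\alpha_n>0$ are constants and $\log L_n$ is bounded on each compact set, uniformly in $n$. Then $P$ and $P'$ have the same support.
\end{lem}

\noindent{\bf Proof.} By tightness, some compact set has mass at least $1/2$ under all $P_n$ and $P_n'$. Hence $\log\alpha_n$ is bounded. For a continuous $f\ge0$ with compact support, it follows that $C^{-1}\int f\,dP_n\le\int f\,dP_n'\le C\int f\,dP_n$. These inequalities pass to the limit.\qed

A \emph{grid point} of order $n$ is a point $x\in\Do$ such that $nx$ has integer coordinates.

\begin{lem}\label{lem:grid}
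\begin{enumerate}
\item Let $h_n$ be real functions on the grid points of order $n$, and for $i<k$ let
\[
D_ih_n(x):=n\big[h_n(x+(e_i-e_k)/n)-h_n(x)\big].
\]
Suppose that, on each compact subset of $\Do$, these quotients are uniformly bounded for large $n$. Suppose also that, for almost every $x$, $D_ih_n(x_n)\to w_i(x)$ whenever $x_n-x=O(1/n)$. Then, along a subsequence and after adding constants, $h_n$ converges uniformly on the grid points of each compact set to a locally Lipschitz function $h$ with $(\partial_i-\partial_k)h=w_i$ almost everywhere.
\item Let $f_n$ be convex and $f$ continuous on an open convex set. Let $G_n$ be translated and rescaled copies of a fixed lattice of full rank, with mesh tending to zero. If $f_n-f\to0$ uniformly on the points of $G_n$ in each compact set, then $f_n\to f$ locally uniformly.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.} For the first statement, use $x_1,\ldots,x_{k-1}$ as coordinates and interpolate $h_n$ multilinearly on each cube of the grid. The $i$-th partial derivative of the interpolant is an average of values of $D_ih_n$ at vertices of the cube. It is therefore locally bounded and tends to $w_i$ almost everywhere. The Arzel\`a--Ascoli theorem gives $h$, and dominated convergence identifies its derivatives.

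For the second, every point $y$ is a convex combination of nearby points of $G_n$, so $f_n\le f+o(1)$ locally uniformly. If $z\in G_n$ is nearest to $y$, then $f_n(y)\ge2f_n(z)-f_n(2z-y)\ge f(y)-o(1)$.\qed

\begin{lem}\label{lem:pde}
Let $F$ be continuous and homogeneous of degree one on $\Omega$. Suppose that $\partial_i^2\partial_jF=\partial_i\partial_j^2F$ for all $i,j$, in the sense of distributions. Then
\[
F(u)=\sum_{A\neq\emptyset}c_A\,u(A)\log u(A)+\ell(u),
\]
with $\ell$ linear and with real numbers $c_A$ such that $\sum_{A\ni i}c_A=0$ for every $i$.
\end{lem}

\noindent{\bf Proof.} By assumption, a partial derivative of $F$ depends only on its order and on the set $B$ of variables that occur in it. For $B\ne\emptyset$, denote by $F_B$ and $F'_B$ these derivatives of orders $k$ and $k+1$, so that $\partial_iF_B=F'_{B\cup\{i\}}$. For $A\neq\emptyset$ put
\[
G_A:=\sum_{B\supseteq A}(-1)^{|B\setminus A|}F_B,\qquad\text{so that}\qquad F_B=\sum_{A\supseteq B}G_A .
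\]
If $i\notin A$, the terms $B$ and $B\cup\{i\}$ cancel in $\partial_iG_A$, and so $\partial_iG_A=0$. For $i\in A$, the derivative $\partial_iG_A$ does not depend on $i$. Since $G_A$ is homogeneous of degree $1-k$, Euler's identity reads $u(A)\,\partial_iG_A=(1-k)G_A$ for $i\in A$. Hence $u(A)^{k-1}G_A$ has zero gradient, and $G_A$ is a multiple of $u(A)^{1-k}$.

The $k$-th derivative of $t\log t$ is a non-zero multiple of $t^{1-k}$. We can thus choose the $c_A$ so that all derivatives of order $k$ of $\ell:=F-\sum_Ac_Au(A)\log u(A)$ vanish. Then $\ell$ is a polynomial, and homogeneity of $F$ gives
\[
\ell(tu)-t\ell(u)=-t\log t\,\sum_Ac_Au(A)\qquad(t>0).
\]
The left side is a polynomial in $t$, so both sides vanish.\qed

\section{Proofs of the Main Results}

In Theorem~\ref{thm:main}, statement 2 implies statement 3 with $a_n=1$. We prove the other two implications.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}: statement 1 implies statement 2.}
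Fix $a\in\Omega$. Generate an infinite sequence of outcomes by drawing $i$ with probability $\Phi_i(a+u)$ when the past counts are $u$. By (\ref{eq:product}), an initial sequence with counts $u$ has probability
\[
\kappa^u\prod_A\Big[\prod_{l=0}^{u(A)-1}\big(a(A)+l\big)\Big]^{c_A}>0 .
\]
The sequence is therefore exchangeable. By de Finetti's theorem, it is independent and identically distributed given a random $p\in\Delta$ with some law $\pi_a$, and the posterior mean of $p$ is $\Phi(a+u)$. These posterior means converge almost surely to $p$ and lie in the closed set $\M$. Hence $\pi_a(\M)=1$.

Let $\delta_s(u):=\Phi(u+st)$. This is a bounded rational function of $s>0$, so the limit (\ref{eq:limit}) exists and lies in $\M$. For $q\in\Mo$ we have
\[
q^{u+st}\le\delta_s(u)^{u+st}\le\delta_s(u)^u .
\]
Letting $s\downarrow0$ and using the density of $\Mo$, we see that $\delta(u)$ maximizes $q^u$ on $\M$. This holds for all real $u\ge0$.

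We conclude as in Blyth's method \cite{Blyth}. Suppose that the risk of some $\delta'\ne\delta$ nowhere exceeds that of $\delta$. Let $P_s(u)>0$ be the marginal probability of $u$ under $\pi_{st}$. Integrating the difference of the risks gives
\[
0\ge\sum_{u\in U_n}P_s(u)\big(\|\delta'(u)-\delta_s(u)\|^2-\|\delta(u)-\delta_s(u)\|^2\big).
\]
The terms with $\delta'(u)=\delta(u)$ are zero, and all the others are positive for small $s$. This is a contradiction.\qed

\noindent{\bf Proof of Theorem~\ref{thm:main}: statement 3 implies statement 1.}
Let $\delta_n$ be the admissible estimators of statement 3. Throughout, $n$ runs through the corresponding sample sizes, and we pass to subsequences without changing notation. For $u\in\Omega$ define
\[
F(u):=\max_{q\in\Mo}u\cdot\log q,
\]
and let $S(u)$ be the set of maximizers. For a fixed $q^0\in\Mo$, any $q$ that does at least as well as $q^0$ satisfies $u_i\log q_i\ge u\cdot\log q^0$. So the maximum is attained, and $S(u)$ stays in a compact subset of $\Do$ when $u$ stays in a compact subset of $\Omega$. The function $F$ is convex and homogeneous of degree one, and $\log q$ is a subgradient at $u$ for each $q\in S(u)$. Moreover, $S(q)=\{q\}$ for $q\in\Mo$.

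\step{Step 1: a single prior for all datasets without small counts.}
This is a direct form of the complete class argument of \cite{Brown}. Write $a=a_n$, take $n\ge k(a+1)$, and let $V:=\{u\in U_n:u\ge a\one\}$. Consider the compact set of the vectors
\[
\big(q^{u-a\one}(q-\delta_n(u))\big)_{u\in V},\qquad q\in\M.
\]
If its convex hull did not contain $0$, there would be vectors $\eta(u)$ with
\[
\sum_{u\in V}q^{u-a\one}\langle\eta(u),q-\delta_n(u)\rangle\ge1\qquad(q\in\M).
\]
Adding $\varepsilon\eta(u)/\binom nu$ to $\delta_n(u)$ for $u\in V$ would change the risk at $q$ by at most $q^{a\one}(-2\varepsilon+O(\varepsilon^2))$, with a remainder uniform in $q$. For small $\varepsilon>0$ this contradicts admissibility.

Hence there is a finitely supported probability $\nu$ on $\M$ such that $N(u):=\int q^{u-a\one}d\nu$ satisfies
\[
N(u+e_i)=\delta_{n,i}(u)\,N(u)\qquad(u\in V).
\]
If $u,u'\in V$ and $u+e_i=u'+e_j$, then $\delta_{n,i}(u)N(u)=\delta_{n,j}(u')N(u')$. Such moves connect $V$, and $\delta_n$ is positive on $V$. Since $N$ is positive at some point of $V$, it is positive on all of $V$.

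Let $\mu_n$ be the measure $q^{-a\one}\nu(dq)$ on $\Mo$. When all counts exceed $a$, the atoms of $\nu$ outside $\Mo$ do not contribute to $N$. So $\mu_n\neq0$, and $\delta_n(u)$ is the posterior mean under $\mu_n$ for all such $u$.

For every $x\in\Do$, grid point or not, define
\[
\psi_n(x):=\log\int q^{nx}\,d\mu_n,\qquad \Pi_{n,x}(dq):=e^{-\psi_n(x)}q^{nx}\mu_n(dq).
\]
The function $\psi_n$ is convex. We may add constants to it by rescaling $\mu_n$, which does not change the posteriors $\Pi_{n,x}$. Since $a_n/n\to0$, for large $n$ and for all grid points $x$ and $x'=x+(e_i-e_k)/n$ in a given compact set we have
\begin{gather}
\int q\,d\Pi_{n,x}=\delta_n(nx)\in S(x),\label{eq:mean}\\
\psi_n(x')-\psi_n(x)=\log\delta_{n,i}(nx)-\log\delta_{n,k}(nx').\label{eq:incr}
\end{gather}

\step{Step 2: the maximizer is unique.}
The function $F$ is differentiable at almost every $x\in\Do$, and at such a point the subgradients at $x_n\to x$ converge to $\nabla F(x)$. By (\ref{eq:incr}) and both parts of Lemma~\ref{lem:grid}, we may assume that $\psi_n/n\to F$ locally uniformly on $\Do$.

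Let $x_n\to x$ in $\Do$. For every $y$ with $x+y\in\Do$,
\begin{equation}\label{eq:ld}
\int q^{ny}\,d\Pi_{n,x_n}=\exp\big(n[F(x+y)-F(x)+o(1)]\big).
\end{equation}
Take for $y$ a small positive multiple of $e_j-e_i$. Jensen's inequality shows that the posterior expectations of $q_j/q_i$ are bounded, and summing over $j$, so are those of $1/q_i$. The laws of $\log q$ are thus tight and uniformly integrable. By (\ref{eq:ld}) and Markov's inequality, every $q$ in the support of a weak limit of $\Pi_{n,x_n}$ on $\Mo$ satisfies $y\cdot\log q\le F(x+y)-F(x)$ for all such $y$. The choice $y=q-x$ gives $F(x)\le x\cdot\log q$. So every weak limit is supported by $S(x)$.

If the $x_n$ are grid points, the mean of the limit belongs to $\M$ by (\ref{eq:mean}). The limit is then a point mass, since otherwise the strictly concave function $q\mapsto x\cdot\log q$ would exceed $F(x)$ at that mean. For general $x_n$, choose grid points $\tilde x_n$ with $n(x_n-\tilde x_n)$ bounded. Apply Lemma~\ref{lem:inertia} to the two laws of $\log q$, with $L_n=q^{n(x_n-\tilde x_n)}$. It shows that every weak limit of $\Pi_{n,x_n}$ is again a point mass in $S(x)$.

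Suppose now that $q',q''\in S(x)$. The vector $\xi:=(\log q'+\log q'')/2$ is a subgradient of $F$ at $x$, and $x\cdot\xi=F(x)$. Let $x_n$ minimize
\[
z\mapsto\psi_n(z)/n-\xi\cdot z+|z-x|^2
\]
on a small closed ball around $x$ in $\Do$. The limit function has its unique minimum at $x$, so $x_n\to x$. For large $n$, the first-order condition says that
\[
\int\log q\,d\Pi_{n,x_n}-\xi+2(x_n-x)
\]
is a multiple of $\one$. In the limit, $\log q^*=\xi+\gamma\one$ for some $q^*\in S(x)$ and some real $\gamma$. The scalar product with $x$ gives $\gamma=0$. Thus $\sum_i\sqrt{q_i'q_i''}=1$, which forces $q'=q''$.

We can therefore write $S(u)=\{\Phi(u)\}$. By compactness $\Phi$ is continuous, so $F$ is continuously differentiable with $\nabla F=\log\Phi$.

\step{Step 3: the maximizer is locally Lipschitz.}
We adapt an argument of Federer \cite[Theorem~4.8]{Federer} for nearest-point maps. We claim that
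\begin{equation}\label{eq:ray}
\Phi(u+t\Phi(u))=\Phi(u)\qquad\text{for all real $t$ with }u+t\Phi(u)\in\Omega.
\end{equation}
For $t\ge0$ this holds because $\Phi(u)$ maximizes both $u\cdot\log q$ and $\Phi(u)\cdot\log q$.

For $t<0$, put $H(v):=\sum_iv_i\log(v_i/v_+)$, so that $F(u+v)\le F(u)+H(v)$ for $u,v\in\Omega$. By Peano's theorem, the equation $\dot z=-\Phi(z)$, $z(0)=u$, has a maximal solution in $\Omega$. Along it,
\[
F(u)-F(z(T))=\int_0^TH(\Phi(z(s)))\,ds\ \ge\ H(u-z(T))\ \ge\ F(u)-F(z(T)),
\]
where the first inequality is Jensen's. As $H$ is strictly convex on $\Delta$, equality forces $\Phi(z(s))$ to be constant. So $z(s)=u-s\Phi(u)$ until this ray leaves $\Omega$, which proves (\ref{eq:ray}).

For $u$ in a compact set, fix $t>0$ so small that $u-tp\in\Omega$, where $p=\Phi(u)$. By (\ref{eq:ray}), $F(u-tp)=F(u)-H(tp)$. Therefore, for small $v$,
\[
F(u+v)\le F(u)-H(tp)+H(tp+v)\le F(u)+v\cdot\nabla F(u)+C|v|^2 .
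\]
A convex function with this upper bound has a locally Lipschitz gradient. Call $x$ \emph{regular} if $\nabla F$ is differentiable at $x$, and denote the Hessian there by $Q(x)$. By Rademacher's theorem and homogeneity, almost every $x\in\Do$ is regular.

\step{Step 4: the second-order term of $\psi_n$.}
Put $R_n:=\psi_n-nF$ and
\[
b_{n,i}(x):=n[F(x+e_i/n)-F(x)]-\partial_iF(x).
\]
Since $x+e_i/n=x'+e_k/n$, equation (\ref{eq:incr}) becomes
\[
R_n(x')-R_n(x)=b_{n,k}(x')-b_{n,i}(x).
\]
By Step 3, $nb_{n,i}$ is locally bounded, uniformly in $n$. If $x$ is regular and $x_n-x=O(1/n)$, then $nb_{n,i}(x_n)\to Q_{ii}(x)/2$. By Lemma~\ref{lem:grid}, we may assume that $R_n$ converges, uniformly on the grid points of compact sets, to a locally Lipschitz function $\rho$ with
\begin{equation}\label{eq:rho}
-2(\partial_i-\partial_k)\rho=Q_{ii}-Q_{kk}\qquad\text{almost everywhere on }\Do.
\end{equation}
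This condition is similar in nature to Hartigan's equation for a maximum likelihood prior in smooth models \cite{Hartigan}. It concerns only directions that preserve the sample size, because the priors $\mu_n$ for different $n$ are unrelated. Steps 5 to 8 supply the missing direction.

\step{Step 5: local limits of the posteriors.}
Let $x_n\to x$ be any convergent sequence in $\Do$. Put $p_n:=\Phi(x_n)$, $p:=\Phi(x)$, and
\begin{align*}
Z_n&:=\sqrt n\,(\log q-\log p_n),\qquad q\sim\Pi_{n,x_n},\\
\varphi_n(y)&:=n[F(x_n+y/\sqrt n)-F(x_n)]-\sqrt n\,y\cdot\log p_n,\qquad y\in\R^k.
\end{align*}
The gradients
\[
\nabla\varphi_n(y)=\sqrt n\,[\log\Phi(x_n+y/\sqrt n)-\log p_n]
\]
vanish at $0$ and are uniformly Lipschitz on bounded sets. Along a subsequence, $\varphi_n$ and $\nabla\varphi_n$ thus converge locally uniformly to some $\varphi$ and $\nabla\varphi$. We claim that, along a further subsequence, $Z_n$ converges in law to a vector $Z$, that $\E e^{t|Z_n|}$ is bounded for each $t$, and that
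\begin{equation}\label{eq:cgf}
\log\E e^{y\cdot Z}=\varphi(y)\quad(y\in\R^k),\qquad \E Z=0.
\end{equation}

On the hyperplane $y_+=0$, consider
\[
\chi_n(y):=\varphi_n(y)+R_n(x_n+y/\sqrt n).
\]
This function is convex, since it differs from $\psi_n(x_n+y/\sqrt n)$ by an affine function. The $y$ for which $x_n+y/\sqrt n$ is a grid point lie on a lattice of mesh of order $1/\sqrt n$. On bounded parts of this lattice, $\chi_n\to\varphi+\rho(x)$ uniformly. By Lemma~\ref{lem:grid}, the convergence holds on the whole hyperplane. Hence, for $y_+=0$,
\[
\log\E e^{y\cdot Z_n}=\chi_n(y)-\chi_n(0)\to\varphi(y).
\]
Because $q$ and $p_n$ both sum to one, $\min_iZ_{n,i}\le0\le\max_iZ_{n,i}$. So $|Z_{n,i}|\le\max_{j,l}(Z_{n,j}-Z_{n,l})$. This bounds the exponential moments and gives a limit $Z$ that satisfies the first equality in (\ref{eq:cgf}) for $y_+=0$. Next, the identities
\begin{equation}\label{eq:norm}
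\sum_ip_{n,i}\,e^{Z_{n,i}/\sqrt n}=1,\qquad\sum_ip_{n,i}\,e^{\partial_i\varphi_n(y)/\sqrt n}=1
\end{equation}
give $p\cdot Z=0$ and $p\cdot\nabla\varphi=0$. Both sides of that equality are thus unchanged when a multiple of $p$ is added to $y$, and it holds on $\R^k$. Finally, $\E Z=\nabla\varphi(0)=0$.

\step{Step 6: the dimension of the local limits is constant.}
Apply Step 5 with $x_n=p_n\in\Mo$. Euler's identity for $F$ at $p_n+y/\sqrt n$ gives
\[
\varphi_n(y)=y\cdot\nabla\varphi_n(y)+\sqrt n\,p_n\cdot\nabla\varphi_n(y).
\]
Expanding the second identity in (\ref{eq:norm}) to second order, we obtain in the limit
\[
\varphi(y)=y\cdot\nabla\varphi(y)-\tfrac12\sum_ip_i\,(\partial_i\varphi(y))^2.
\]
Let $\Sigma$ be the covariance matrix of $Z$ and let $D:=\mathrm{diag}(p)$. By (\ref{eq:cgf}), $\varphi$ is analytic, and comparing quadratic terms at $0$ yields $\Sigma=\Sigma D\Sigma$. So $D^{1/2}\Sigma D^{1/2}$ is a projection, and
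\begin{equation}\label{eq:rank}
\sum_ip_i\,\E Z_i^2=\mathrm{rank}\,\Sigma .
\end{equation}

Consider the continuous functions
\[
r_n(p):=n\sum_ip_i\int(\log q_i-\log p_i)^2\,d\Pi_{n,p},\qquad p\in\Mo .
\]
By (\ref{eq:rank}), whenever $p_n$ converges in $\Mo$, every subsequence of $r_n(p_n)$ has a further subsequence tending to an element of $\{0,\ldots,k\}$. Hence the distance of $r_n$ from this set tends to zero uniformly on compact subsets of $\Mo$. Each such subset lies in a compact connected one, namely the image under $\Phi$ of its convex hull. We may therefore fix a subsequence and a single integer $r$ such that $r_n\to r$ uniformly on all compact subsets of $\Mo$.

\step{Step 7: the model has no boundary.}
Let $x\in\Do$, $p:=\Phi(x)$ and $v:=x-p$. We claim that
\begin{equation}\label{eq:line}
\Phi(p+sv)=p\qquad\text{for all real $s$ with }p+sv\in\Do.
\end{equation}
For $s\ge0$, this follows from (\ref{eq:ray}) and homogeneity, since $p+sv=sx+(1-s)p$.

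For the other half of the line, apply Step 5 to the constant sequence $x_n=p$. The case $s\ge0$ gives $\varphi_n(v)=0$. Thus $\E e^{v\cdot Z}=1$ while $\E Z=0$, and so $v\cdot Z=0$ almost surely. Reweighting by $e^{-v\cdot Z}$ then leaves the law of $Z$ unchanged, and $\nabla\varphi(-v)=\E Z=0$. This means that $p_n':=\Phi(p-v/\sqrt n)$ satisfies $\sqrt n(p_n'-p)\to0$ along the subsequence.

Let $s>0$ with $p-sv\in\Do$. The half of (\ref{eq:line}) already proved, applied to the point $p-v/\sqrt n$, gives for large $n$
\[
\Phi\big(p_n'+s\sqrt n\,(p-v/\sqrt n-p_n')\big)=p_n' .
\]
The argument of $\Phi$ tends to $p-sv$, and (\ref{eq:line}) follows by continuity.

For $q\in\Mo$ put $W_u(q):=F(u)-u\cdot\log q\ge0$. By (\ref{eq:line}), the function $s\mapsto W_{p+sv}(q)$ is affine and non-negative on $[-\varepsilon,1]$, where $\varepsilon:=\min_ip_i$. Therefore $W_x\le(1+1/\varepsilon)W_p$. With $\zeta:=\log q-\log p$, Hoeffding's lemma gives
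\[
W_p(q)=\log\sum_ip_ie^{\zeta_i-p\cdot\zeta}\le\tfrac18\big(\max_i\zeta_i-\min_i\zeta_i\big)^2 .
\]
Consequently, for $u$ in any compact subset of $\Omega$ and for all $q\in\Mo$,
\begin{equation}\label{eq:W}
0\le W_u(q)\le C\,|\log q-\log\Phi(u)|^2 .
\end{equation}

\step{Step 8: a trace identity.}
Let $x$ be regular, write $Q=Q(x)$, and apply Step 5 to grid points $x_n=x+O(1/n)$. Then $\varphi(y)=y\cdot Qy/2$, so $Z$ is centered normal with covariance $Q$.

We first show that $\mathrm{rank}\,Q=r$. Since $\Phi(p_n)=p_n$, the vector $Z_n$ is the same function of $q$ for the sequences $(x_n)$ and $(p_n)$. The density of $\Pi_{n,p_n}$ with respect to $\Pi_{n,x_n}$ is proportional to $\exp(nW_{x_n}-nW_{p_n})$. By (\ref{eq:W}), the exponent is at most $C|Z_n|^2$ in absolute value. By Lemma~\ref{lem:inertia}, the two limit laws of $Z_n$ have the same support, so their covariance matrices have the same rank. By Step 6, this rank is $\lim r_n(p_n)=r$.

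We now compute in two ways the limit of the expectation, under $\Pi_{n,x_n}$, of
\[
T_n:=nW_{x_n}(q)=-\sqrt n\,x_n\cdot Z_n .
\]
On the one hand, (\ref{eq:mean}) says that $\E e^{Z_{n,i}/\sqrt n}=1$ for each $i$. Using the bound on the exponential moments,
\[
\E T_n=\sum_ix_{n,i}\,\E\Big[n\Big(e^{Z_{n,i}/\sqrt n}-1-\frac{Z_{n,i}}{\sqrt n}\Big)\Big]\longrightarrow\frac12\sum_ix_iQ_{ii}.
\]
On the other hand, (\ref{eq:W}) at $u=x_n+y/\sqrt n$ reads, for bounded $y$ and large $n$,
\[
0\le T_n+\varphi_n(y)-y\cdot Z_n\le C\,|Z_n-\nabla\varphi_n(y)|^2 .
\]
Take $y=Q^+Z_n$, where $Q^+$ is the pseudo-inverse of $Q$. The sequence $Z_n$ is tight and $Z=QQ^+Z$ almost surely, so the right side tends to zero in probability. Hence $T_n-Z_n\cdot Q^+Z_n/2\to0$ in probability. Since $0\le T_n\le C|Z_n|^2$, the $T_n$ are uniformly integrable, and $\E T_n\to\E[Z\cdot Q^+Z]/2=r/2$. We have proved that
\begin{equation}\label{eq:trace}
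\sum_ix_iQ_{ii}(x)=r\qquad\text{at every regular }x\in\Do.
\end{equation}

\step{Step 9: the product formula.}
On $\Omega$, define the locally Lipschitz function
\[
g(u):=r\log u_+-2\rho(u/u_+).
\]
The Hessian $Q$ is homogeneous of degree $-1$. By (\ref{eq:rho}), for almost every $u$ the number $\partial_ig(u)-Q_{ii}(u)$ does not depend on $i$. By (\ref{eq:trace}), $\sum_iu_i(\partial_ig-Q_{ii})=r-r=0$. Hence $\partial_i^2F=\partial_ig$ almost everywhere. As $\nabla F$ and $g$ are locally Lipschitz, this also holds in the sense of distributions, and
\[
\partial_j\partial_i^2F=\partial_i\partial_jg=\partial_i\partial_j^2F .
\]
Lemma~\ref{lem:pde} and $\Phi_i=\exp(\partial_iF)$ give (\ref{eq:product}) with real exponents.

It remains to see that the exponents are integers. The identity $\sum_i\Phi_i=1$ persists under analytic continuation in the complement of the complex hyperplanes $u(B)=0$. These hyperplanes are distinct, so there is a loop based in $\Omega$ that winds once around $u(A)=0$ and around none of the others. Along it, $\Phi_i$ is multiplied by $\omega:=\exp(2\pi\sqrt{-1}\,c_A)$ if $i\in A$, and is unchanged otherwise. Thus $(\omega-1)\sum_{i\in A}\Phi_i=0$ on $\Omega$. The sum is positive, so $c_A$ is an integer.\qed

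\noindent{\bf Proof of Corollary~\ref{cor:geom}.}
The map $\Phi$ is analytic on $\Do$, takes values in $\Mo$ and fixes every point of $\Mo$. If it fixes a segment, it fixes the whole intersection of its line with $\Do$, which proves the first statement.

In the second, the derivative of $\Phi:\Do\to\Do$ at the common endpoint is the identity. By the inverse function theorem, $\Mo$ contains an open subset of $\Do$. The map $\Phi$ is the identity there, hence everywhere on $\Do$.\qed

\noindent{\bf Proof of Corollary~\ref{cor:lc}.}
The uniform distribution and the point masses on the cells are product distributions. Since $m\ge2$, the model contains the segments joining the uniform distribution to all the vertices of $\Delta$. Apply the second statement of Corollary~\ref{cor:geom} and Theorem~\ref{thm:main}.\qed

\noindent{\bf Proof of Theorem~\ref{thm:emission}.}
The case $m=1$ is trivial, so let $m\ge2$. The set $\M=\Lambda\Theta$ is a model, because $\Lambda$ maps positive vectors to positive vectors. Choose the inner product on $\R^k$ so that $\Lambda$ is an isometry. Orthogonal projection on the range of $\Lambda$ does not increase the loss, so an estimator of $\vartheta$ is admissible if and only if its image under $\Lambda$ is. By Theorem~\ref{thm:main}, it suffices to show that the three conditions hold if and only if $\M$ has a product formula.

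Suppose that they hold, and let $\kappa_h$ be the common value of the positive entries of row $h$. The distinct sets among the $B_h$ and $\mathcal X:=\{1,\ldots,m\}$ form a tree under inclusion, in which the children of each node that is not a singleton partition it. For a node $B$ put
\[
A_B:=\{h:B_h\subseteq B\},\qquad A'_B:=\{h:B_h\subsetneq B\}.
\]
For $u\in\Omega$, a maximizing $\vartheta$ is positive by condition 1. Positive vectors $\vartheta$ are parametrized by the conditional chances $\tau_B:=\vartheta(B)/\vartheta(B^*)$, where $B^*$ is the parent of $B$, subject only to summing to one over siblings. The likelihood is proportional to $\prod_{B\ne\mathcal X}\tau_B^{u(A_B)}$, and its unique maximizer is $\tau_B=u(A_B)/u(A'_{B^*})$. Therefore
\[
\Phi_h(u)=\kappa_h\prod_{B\ne\mathcal X:\;h\in A_B}u(A_B)\prod_{B:\;h\in A'_B}u(A'_B)^{-1},
\]
which is a product formula.

Conversely, suppose that $\M$ has a product formula.

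\begin{enumerate}
\item Assume that no $B_h$ equals $\{j\}$. Take $\vartheta$ with $\vartheta_j=0$ and all other coordinates positive. Then $\Lambda\vartheta\in\Mo$. By Corollary~\ref{cor:geom}, the segment from $\Lambda e_j$ to $\Lambda\vartheta$ extends in $\M$ beyond $\Lambda\vartheta$. As $\Lambda$ is injective, this gives a point of $\Theta$ with a negative coordinate. So condition 1 holds.

\item We use the following observation here and in the next item. Let $u\ge0$ depend affinely on a parameter $w>0$. The maximizer (\ref{eq:limit}) then agrees with a rational function of $w$, except at finitely many points, as is seen by keeping the terms of lowest order in $s$. The same is true of the corresponding $\vartheta$. Since degrees multiply under composition, no coordinate $z$ of this $\vartheta$ can satisfy $w=f(z)$ on an interval of values of $w$, with $f$ a rational function of degree two.

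Assume that $\lambda_{hj}>\lambda_{hl}>0$. Give weight $1$ to one observation identifying $j$, weight $1$ to one identifying $l$, weight $w$ to $h$, and weight $0$ to all the others. As $w\to0$, every maximizer tends to $(e_j+e_l)/2$. Near that point, the partial derivative of the log-likelihood in $\vartheta_j$ is at least $1$, while those in the coordinates outside $\{j,l\}$ are $O(w)$. So for small $w$ every maximizer is supported by $\{j,l\}$. With $z=\vartheta_j$, the likelihood equation is
\[
w=\frac{(z+c)(2z-1)}{z(1-z)},\qquad c:=\frac{\lambda_{hl}}{\lambda_{hj}-\lambda_{hl}}>0 .
\]
The right side has degree two, a contradiction. So condition 2 holds.

\item Assume that there are $j\in B_h\setminus B_{h'}$, $l\in B_h\cap B_{h'}$ and $j'\in B_{h'}\setminus B_h$. Give weight $1$ to one observation identifying each of $j,l,j'$, weight $w$ to both $h$ and $h'$, and weight $0$ to all the others. As before, for small $w$ every maximizer is supported by $\{j,l,j'\}$. By condition 2, the log-likelihood there is, up to a constant,
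\[
\log\vartheta_j+\log\vartheta_l+\log\vartheta_{j'}+w\log(1-\vartheta_j)+w\log(1-\vartheta_{j'}).
\]
By strict concavity and symmetry, the maximizer has $\vartheta_j=\vartheta_{j'}=z$, and the likelihood equation is
\[
w=\frac{(1-z)(1-3z)}{z(1-2z)} .
\]
The right side again has degree two. So condition 3 holds.\qed
\end{enumerate}

\begin{small}
\begin{thebibliography}{99}

\bibitem{Alam} K.~Alam. Estimation of multinomial probabilities. \emph{Ann. Statist.} 7:282--283, 1979.

\bibitem{Blyth} C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22:22--42, 1951.

\bibitem{Brown} L.~D. Brown. A complete class theorem for statistical problems with finite sample spaces. \emph{Ann. Statist.} 9:1289--1300, 1981.

\bibitem{CTHP} N.~Cannella, A.~Teh, Y.~Han and Y.~Polyanskiy. Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136, 2026.

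\bibitem{CvE} A.~Charras and C.~van Eeden. Bayes and admissibility properties of estimators in truncated parameter spaces. \emph{Canad. J. Statist.} 19:121--134, 1991.

\bibitem{DMS} E.~Duarte, O.~Marigliano and B.~Sturmfels. Discrete statistical models with rational maximum likelihood estimator. \emph{Bernoulli} 27:135--154, 2021.

\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93:418--491, 1959.

\bibitem{FBK} C.~Ferrie and R.~Blume-Kohout. Maximum likelihood quantum state tomography is inadmissible. arXiv:1808.01072, 2018.

\bibitem{Funo} E.~Funo. \emph{Proving admissibility using the stepwise Bayes technique: with applications to maximum likelihood estimation}. PhD thesis, Iowa State University, 1989.

\bibitem{Hartigan} J.~A. Hartigan. The maximum likelihood prior. \emph{Ann. Statist.} 26:2083--2103, 1998.

\bibitem{HR} D.~F. Heitjan and D.~B. Rubin. Ignorability and coarse data. \emph{Ann. Statist.} 19:2244--2253, 1991.

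\bibitem{Hsuan} F.~C. Hsuan. A stepwise Bayesian procedure. \emph{Ann. Statist.} 7:860--868, 1979.

\bibitem{Huh} J.~Huh. Varieties with maximum likelihood degree one. \emph{J. Algebr. Stat.} 5:1--17, 2014.

\bibitem{IK} N.~Ignatiadis and S.~Kankanala. Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115, 2026.

\bibitem{Johnson} B.~McK. Johnson. On the admissible estimators for certain fixed sample binomial problems. \emph{Ann. Math. Statist.} 42:1579--1587, 1971.

\bibitem{MGLF} G.~Meeden, C.~Geyer, J.~Lang and E.~Funo. The admissibility of the maximum likelihood estimator for decomposable log-linear interaction models for contingency tables. \emph{Comm. Statist. Theory Methods} 27:473--493, 1998.

\bibitem{MGSV} G.~Meeden, M.~Ghosh, C.~Srinivasan and S.~Vardeman. The admissibility of the Kaplan--Meier and other maximum likelihood estimators in the presence of censoring. \emph{Ann. Statist.} 17:1509--1531, 1989.

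\bibitem{OlkinSobel} I.~Olkin and M.~Sobel. Admissible and minimax estimation for the multinomial distribution and for $k$ independent binomial distributions. \emph{Ann. Statist.} 7:284--290, 1979.

\bibitem{PZTH} A.~Piatti, M.~Zaffalon, F.~Trojani and M.~Hutter. Limits of learning about a categorical latent variable under prior near-ignorance. \emph{Internat. J. Approx. Reason.} 50:597--611, 2009. Theorem numbers refer to the arXiv version of April 2009.

\bibitem{SS} H.~Sackrowitz and W.~Strawderman. On the admissibility of the M.L.E. for ordered binomial parameters. \emph{Ann. Statist.} 2:822--828, 1974.

\bibitem{Turnbull} B.~W. Turnbull. Nonparametric estimation of a survivorship function with doubly censored data. \emph{J. Amer. Statist. Assoc.} 69:169--173, 1974.

\bibitem{vE} C.~van Eeden. \emph{Restricted Parameter Space Estimation Problems}. Lecture Notes in Statistics 188, Springer, 2006.

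\bibitem{Walley} P.~Walley. Inferences from multinomial data: learning about a bag of marbles. \emph{J. Roy. Statist. Soc. Ser. B} 58:3--57, 1996.

\end{thebibliography}
\end{small}

\end{document}
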